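# The oracle complexity of the componentwise error criterion in rescaled proximal methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rescaled proximal method of Silva and Humes accepts an inexact step when each component of the residual is dominated by the same component of the gradient of the regularization. We determine the cost of this test up to logarithms. Consider a convex objective in $n$ variables with $L$-Lipschitz gradient, a stepsize $\alpha$, and a distance that is approximately quadratic near its center. In the worst case, every randomized method with a local oracle needs $\Omega(n\min\{n,1+(\alpha L)^{1/3}\})$ calls to complete one step. This holds even if there are only nonnegativity constraints and the step stays away from the boundary. For such short steps from a feasible center, with arbitrary equality constraints, a deterministic first-order method matches this bound up to a factor $O(\log^2(n+\alpha L))$. For the same steps, a normwise test or a fixed absolute tolerance can be met with a number of calls independent of $n$.

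**Keywords.** Interior proximal methods, inexact steps, oracle complexity, lower bounds.

**Mathematics Subject Classification.** 90C25, 90C60, 68Q25.

## 1. Introduction

Inexact proximal steps were already present in the work of Rockafellar [13], where the errors are summable. Relative criteria, such as that of Solodov and Svaiter [16], compare the norm of the residual with the length of the step. For smooth convex functions, an accelerated gradient method meets them at a cost that depends only on the conditioning of the subproblem.

Silva, Eckstein and Humes [14] analyzed interior proximal methods one coordinate at a time, and their error criterion is accordingly componentwise. Silva and Humes [15] carried this approach over to linear constraints. Their primal-dual method uses the purely relative form of the test, as they saw no benefit in an additional absolute tolerance [15, Section 4.1]. They suggest this kind of test when subgradients are easy to obtain. The work needed to pass it is not estimated there, and we know of no later estimate of its oracle complexity.

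Our aim is to show that this work cannot be made independent of the dimension. For smooth convex objectives and short steps, in the setting of Section 2, the optimal number of oracle calls for one step is

$$
n\,\min\{n,\;1+(\alpha L)^{1/3}\},
$$

up to a factor $O(\log^2(n+\alpha L))$. It is at least linear in $n$ however small the stepsize is, and at least quadratic in $n$ once $\alpha L\ge n^3$. The classical lower bounds for minimization to a prescribed accuracy [10] do not give this result, because an accepted point may differ from the exact one by a fixed fraction of the step.

The closest earlier results concern minimization over the $\ell_1$ ball with a gradient that is Lipschitz in the Euclidean norm. Guzmán and Nemirovski [5] proved a lower bound of order $T^{-3}$ on the error after $T$ calls. This rate was recently attained by Ouyang [12] for quadratics and, up to logarithms, by Martínez-Rubio *et al.* [8], building on [9], and by Loginov *et al.* [7] in general. Our cube root has the same origin. We use the smoothed maxima of [5] and the Steiner point level method of [7–9]. Hiding successive problems at smaller scales goes back to Nemirovski and Yudin [10]; see [2] for randomized methods. What is new here is that the componentwise test forces a method to solve on the order of $n$ such problems in succession, and that no larger cost is needed, up to logarithms.

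We proceed in three steps. First, we build a random function that hides one coordinate, and we nest copies of it to obtain the lower bound. Next, we give the matching method. Finally, we show that two natural relaxations of the test remove the dependence on $n$.

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbf e_j$ is the $j$-th unit vector, and $A'$ is the transpose of $A$. For an index set $R$, the symbols $u_R$ and $\nabla_R g$ denote the corresponding parts of a vector and of a gradient. A function is *$M$-smooth* if its gradient is $M$-Lipschitz. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. Preliminaries

We study one iteration for the problem

$$
\min\ f(x)\quad\text{s.t.}\quad Ax=b,\ x\ge0. \tag{1}
$$

The center $z>0$ satisfies $Az=b$, and all coordinates use the stepsize $\alpha>0$. Let $d_1,\dots,d_n$ be rescaled distances in the sense of [15, Definition 3.1]. From that definition we need only that the derivative $d_i'(x_i,z_i)$ in the first variable has the sign of $x_i-z_i$. The residual of a pair $(x,y)$ is

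$$
e_i=\big(\nabla f(x)-A'y\big)_i+\frac1\alpha d_i'(x_i,z_i).
$$

Following [15, (9)–(10)], the pair is *acceptable* if $x>0$, $Ax=b$ and

$$
|e_i|\le\frac1\alpha|d_i'(x_i,z_i)|,\qquad i=1,\dots,n. \tag{2}
$$

Condition (2) is equivalent to

$$
\alpha\big(\nabla f(x)-A'y\big)_i=-s_i\,d_i'(x_i,z_i)\quad\text{for some } s_i\in[0,2],\qquad i=1,\dots,n. \tag{3}
$$

We make the following normalization throughout.

**Assumption 2.1.** *There is $r\in(0,\min_i z_i)$ such that*

$$
\tfrac12|t|\le|d_i'(z_i+t,z_i)|\le2|t|\qquad\text{for all } |t|\le r \text{ and all } i.
$$

This holds whenever each $d_i(\cdot,z_i)$ has second derivative $1$ at $z_i$, which is what rescaling achieves. For the rescaled Bregman distances of $x\log x$ and $x-\sqrt x$, one may take $r=\frac12\min_i z_i$.

**Definition 2.2.** *For $L>0$, the class $\mathcal C_L$ consists of the convex $L$-smooth functions $f:\mathbb R^n\to\mathbb R$ with $4\alpha\|\nabla f(z)\|\le r$. We write $\kappa=\alpha L$.*

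The bound on $\nabla f(z)$ is what we mean by a *short step*. A lower bound for $\mathcal C_L$ is also a lower bound without this restriction.

A *method* knows all the data except $f$, which it may query adaptively at any points of $\mathbb R^n$. Only oracle calls are counted. The *first-order oracle* returns $f(x)$ and $\nabla f(x)$. For lower bounds we allow the *local oracle*, which returns the germ of $f$ at $x$. Thus two functions get the same answer exactly when they agree near $x$. This oracle supplies all derivatives that exist, so it covers Newton-type methods.

## 3. The lower bound

In this section $A=0$ and $b=0$. Then (2) is also the test of the pure primal method [15, (13)] for a problem with only nonnegativity constraints. We work with the following consequence of (3).

**Definition 3.1.** *A point $u$ is* balanced *for a differentiable function $g$ if $\nabla g(u)+\operatorname{diag}(t)u=0$ for some vector $t$ with entries in $[0,4]$.*

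### 3.1. Hiding one coordinate

**Definition 3.2.** *Let $\mu>0$. An $(m,T,\mu,M)$-*lock *is a random triple $(\varphi,j,U)$ taking finitely many values. Here $\varphi:\mathbb R^m\to\mathbb R$ is convex, Lipschitz and $M$-smooth, $j\in\{1,\dots,m\}$, and $U\subset\mathbb R^m$ is open. We require:*

*(a) On $U$, the gradient $\nabla\varphi$ is a constant multiple of $\mathbf e_j$.*

*(b) All balanced points of $\varphi+\frac\mu2\|\cdot\|^2$ belong to $U$.*

*(c) For every deterministic method with a local oracle for $\varphi$, the probability that one of its first $T$ queries lies in $U$ is at most $1/2$.*

For every $\mu>0$ there is a $(1,1,\mu,0)$-lock. Take a uniform random sign $\xi$, and let $\varphi(u)=-\xi u$ and $U=\{u\mid \xi u>0\}$. The balanced points are $\xi/(\mu+t)$, and the first query does not depend on $\xi$.

When more curvature is available, a lock can withstand many queries.

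**Lemma 3.3.** *If $m$ is a positive multiple of $16$, there is an $(m,\ m/16,\ 100,\ 4\cdot10^4m^3)$-lock.*

*Proof.* Put

$$
\delta=\frac1{10m},\qquad \varrho=\frac1{20m^2},\qquad \lambda=\frac1{40m^3},
$$

so that $2m\varrho=\delta$ and $\lambda m=\varrho/2$.

*Construction.* Consider cells $(i,l)$, with column $i\in\{1,\dots,m\}$ and level $l\in\{0,\dots,m\}$. The *value* of a cell at $u$ is

$$
a_{il}(u)=mu_i-l\delta .
$$

Mark all cells of level $m$. The remaining cells, called *random cells*, are marked independently with probability $1/m$. Choose $j$ uniformly and independently of the marks. Let $\mathcal E$ be the event that no random cell of column $j$ is marked. Then $\Pr(\mathcal E)=(1-1/m)^m\ge1/4$.

Define

$$
P(u)=\Big|1-\sum_i u_i\Big|+2\sum_i\max\{-u_i,0\},\qquad h(u)=\frac{2-u_j}{10},
$$

and let $V(u)$ be the largest value of a marked cell at $u$. Set

$$
\psi_0=\max\{P,V\},\qquad
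\psi=\max\Big\{P,\ h,\ \max_{(i,l)\ne(j,m)\text{ marked}}a_{il}\Big\}.
$$

Both functions are convex and $m$-Lipschitz, since $3\sqrt m\le m$. Let

$$
\varphi(u)=1000\min_v\Big\{\psi(v)+\frac{\|v-u\|^2}{2\lambda}\Big\}, \tag{4}
$$

and define $\varphi_0$ from $\psi_0$ in the same way. These scaled Moreau envelopes are convex, Lipschitz and $4\cdot10^4m^3$-smooth. For any convex $m$-Lipschitz function, the minimum in (4) is attained within distance $\varrho/2$ of $u$.

Let $\Sigma=\{s\mathbf e_j\mid 25/26\le s\le1\}$, and let $U$ be its open $\varrho/2$-neighborhood. The lock is $(\varphi,j,U)$ conditioned on $\mathcal E$.

*Properties (a) and (b).* Assume $\mathcal E$. Within distance $\varrho$ of $\Sigma$ we have

$$
P\le\tfrac1{26}+m\varrho<\tfrac1{20},\qquad a_{il}\le m\varrho<\tfrac1{20}\quad(i\ne j),\qquad h>\tfrac1{20},\qquad a_{jm}>1. \tag{5}
$$

Hence $\psi=h$ there, and $\nabla\varphi=-100\,\mathbf e_j$ on $U$. For $t\in[0,4]^m$, the strongly convex function $\varphi(u)+\frac12\sum_i(100+t_i)u_i^2$ therefore has the unique stationary point $100\,\mathbf e_j/(100+t_j)\in\Sigma$. This proves (a) and (b).

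*Comparison with $\varphi_0$.* We claim that $h<\psi_0$ everywhere. Otherwise, at some $u$, both $P\le h$ and $m\max_i u_i-\frac1{10}\le h$. Then

$$
1-h\le\sum_iu_i\le h+\tfrac1{10}.
$$

So $h\ge9/20$, that is, $u_j\le-5/2$. This gives $P\ge-2u_j>h$, a contradiction. It follows that $\psi=\psi_0$ wherever $a_{jm}$ is at most the value of some other marked cell.

Say that $u$ *touches* column $i$ if $a_{im}(u)>V(u)-\delta$. A cell with value at most $V(u)-\delta$ at $u$ is dominated, on the ball of radius $\varrho$ about $u$, by a cell attaining $V(u)$. Thus, if $u$ does not touch column $j$, then $\psi=\psi_0$ on this ball, and $\varphi=\varphi_0$ near $u$.

Fix a deterministic method. Its queries on $\varphi$ and on $\varphi_0$ coincide up to and including the first one that touches column $j$. Under $\mathcal E$, every point of $U$ touches column $j$, by (5). Let $Y$ be the number of columns touched by the first $T$ queries on $\varphi_0$. Before conditioning, this set of columns is independent of $j$. Therefore

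$$
\Pr(\text{one of the first $T$ queries on }\varphi\text{ is in }U\mid\mathcal E)\le\frac{4\,\mathbb E Y}{m}. \tag{6}
$$

*Property (c).* We estimate $\mathbb EY$ by revealing the marks only as they are needed in the run on $\varphi_0$. At a query $u$, inspect the cells in decreasing order of value, with a fixed rule for ties, until a marked cell is found. Its value is $V(u)$. Then inspect the remaining cells with values in $(V(u)-\delta,V(u)]$. The inspected cells determine $\varphi_0$ near $u$, and hence the next query.

A random cell inspected for the first time is marked with probability $1/m$, conditionally on all earlier inspections. So the first phase inspects at most $m$ new random cells in expectation. The second phase inspects at most one cell in each column. In $T$ queries, the expected number of distinct random cells inspected is thus at most $2mT$.

If $u$ touches column $i$, all $m$ random cells of that column have value greater than $V(u)$, so they have all been inspected. Hence $\mathbb EY\le2T$. For $T=m/16$, the right side of (6) is at most $1/2$. □

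### 3.2. Nesting the locks

The balanced points in Lemma 3.3 have only one nonzero coordinate. The other coordinates can be used again, at a smaller scale, for another lock.

**Lemma 3.4.** *Suppose that an $(m,T,\mu,M)$-lock exists, with $m\le n$, and let $S=n-m+1$. There is a random function $g:\mathbb R^n\to\mathbb R$, drawn from a finite family of $\mu/2$-strongly convex and $(M+2\mu)$-smooth functions, with the following property. Every deterministic method that makes at most $TS/4$ local oracle calls returns a balanced point of $g$ with probability at most $e^{-S/8}$.*

*Proof. Construction.* Let $R_1=\{1,\dots,n\}$. For $s=1,\dots,S$, let $J_s$ consist of the $m$ smallest elements of $R_s$. Place an independent copy $(\varphi_s,j_s,U_s)$ of the lock on the coordinates $J_s$, and put $R_{s+1}=R_s\setminus\{j_s\}$.

The set $\Sigma_s$ of balanced points of $\varphi_s+\frac\mu2\|\cdot\|^2$ is closed. It is bounded because $\varphi_s$ is Lipschitz, and it lies in $U_s$. Choose a $C^\infty$ function $\chi_s:\mathbb R^{R_s}\to[0,1]$ that has compact support in $U_s\times\mathbb R^{R_s\setminus J_s}$ and equals $1$ near $\Sigma_s\times\{0\}$. The choice depends only on $R_s$ and the $s$-th triple. As there are finitely many cases, one number $\delta_0>0$ ensures that $\chi_s=1$ within distance $\delta_0$ of $\Sigma_s\times\{0\}$ in all of them.

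For $\varepsilon\in(0,1)$, set $\Phi_{S+1}=0$ and, for $u\in\mathbb R^{R_s}$,

$$
\Phi_s(u)=\varphi_s(u_{J_s})+\chi_s(u)H_s(u),\qquad H_s(u)=\varepsilon^2\,\Phi_{s+1}(u_{R_{s+1}}/\varepsilon).
$$

Let $g_s=\Phi_s+\frac\mu2\|\cdot\|^2$ and $g=g_1$. All these functions have locally Lipschitz gradients.

*Convexity and smoothness.* Let $\Lambda\ge1$ bound $|\varphi(0)|$ and the Lipschitz constant of $\varphi$ for all values of the lock. Suppose that $|\Phi_{s+1}(0)|\le2\Lambda$ and that $\Phi_{s+1}$ is $2\Lambda$-Lipschitz. Then $|H_s(u)|\le2\Lambda\varepsilon(1+\|u\|)$ and $\|\nabla H_s\|\le2\Lambda\varepsilon$. By the product rule,

$$
|\chi_sH_s|\le C_0\varepsilon,\qquad\|\nabla(\chi_sH_s)\|\le C_0\varepsilon,\qquad
\|\nabla^2(\chi_sH_s)-\chi_s\nabla^2H_s\|\le C_0\varepsilon\ \text{ a.e.} \tag{7}
$$

Here $C_0$ depends only on $\Lambda$ and on the finitely many cutoffs. Fix a nonrandom $\varepsilon$ such that

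$$
C_0\varepsilon<\min\{\Lambda,\ \mu/(2n),\ \mu\delta_0\}.
$$

Then $\Phi_s$ inherits the two bounds assumed for $\Phi_{s+1}$, so (7) holds for every $s$.

On $U_s\times\mathbb R^{R_s\setminus J_s}$ the term $\varphi_s$ has zero Hessian. Outside the support of $\chi_s$ the other term vanishes. Moreover, $\nabla^2H_s$ is a Hessian of $\Phi_{s+1}$ padded with zeros. Backward induction now gives

$$
-(S+1-s)C_0\varepsilon\, \mathrm{Id}\preceq\nabla^2\Phi_s\preceq\big(M+(S+1-s)C_0\varepsilon\big)\mathrm{Id}\quad\text{a.e.}
$$

Thus $g$ is $\mu/2$-strongly convex and $(M+2\mu)$-smooth.

*Balanced points.* Say that $u\in\mathbb R^n$ *opens $s$ locks* if

$$
\varepsilon^{1-k}u_{J_k}\in U_k\qquad\text{for }k=1,\dots,s.
$$

Let $u$ be balanced for $g_s$, with vector $t$. By (7), the $\mu$-strongly convex function

$$
v\mapsto\varphi_s(v_{J_s})+\tfrac12\sum_{i\in R_s}(\mu+t_i)v_i^2
$$

has a gradient of norm at most $C_0\varepsilon$ at $u$. Its minimizer lies in $\Sigma_s\times\{0\}$, so $u$ is at distance less than $\delta_0$ from that set. Hence $u_{J_s}\in U_s$ and $\chi_s=1$ near $u$. By property (a),

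$$
\nabla_{R_{s+1}}g_s(u)=\varepsilon\nabla g_{s+1}(u_{R_{s+1}}/\varepsilon).
$$

So $u_{R_{s+1}}/\varepsilon$ is balanced for $g_{s+1}$. By induction, every balanced point of $g$ opens $S$ locks.

*Counting queries.* Regard the output of the method as a further query, repeated forever. Let $\tau_s$ be the index of the first query that opens $s$ locks, with $\tau_s=\infty$ if there is none, and $\tau_0=1$.

Let $g^{(s)}$ be obtained from $g$ by deleting the term $\chi_sH_s$. The functions $g$ and $g^{(s)}$ agree near every point that does not open $s$ locks. Consequently $\tau_s$, and the queries up to and including number $\tau_s$, depend only on the first $s$ triples.

Condition on the first $s-1$ triples, and suppose $\tau_{s-1}<\infty$. The germ of $g^{(s)}$ at $u$ can be computed from the germ of $\varphi_s$ at $\varepsilon^{1-s}u_{J_s}$. The run on $g^{(s)}$, from query $\tau_{s-1}$ onward, is therefore a deterministic method with a local oracle for $\varphi_s$. If $\tau_s<\tau_{s-1}+T$, one of its first $T$ queries lies in $U_s$. By (c), this has probability at most $1/2$.

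Let $X_s$ be the indicator of $\tau_s\ge\tau_{s-1}+T$, with $X_s=1$ if $\tau_s=\infty$. It depends only on the first $s$ triples, and its expectation given the first $s-1$ is at least $1/2$. The Azuma–Hoeffding inequality yields

$$
\Pr\Big(\sum_sX_s\le S/4\Big)\le e^{-S/8}.
$$

If the output is balanced, then $1+T\sum_sX_s\le\tau_S\le TS/4+1$, so this event occurs. □

We can now state the main result.

**Theorem 3.5.** *There is an absolute constant $c>0$ with the following property. Let $A=0$, $b=0$ and $L>0$, and let Assumption 2.1 hold. For every randomized method that makes at most*

$$
c\,n\min\{n,\;1+\kappa^{1/3}\}
$$

*local oracle calls, there is a strongly convex $f\in\mathcal C_L$ for which its output is acceptable with probability at most $e^{-n/16}$.*

*Proof.* Let $m_0=\min\{n/2,(\kappa/10^5)^{1/3}\}$.

If $m_0\ge16$, use the lock of Lemma 3.3, with $m$ the largest multiple of $16$ not exceeding $m_0$. Then $M+2\mu\le10^5m^3\le\kappa$, $S\ge n/2$, and $TS/4\ge nm_0/256$.

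If $m_0<16$, use the $(1,1,\kappa/2,0)$-lock. Then $S=n$ and $TS/4=n/4$, while $\min\{n,1+\kappa^{1/3}\}$ is bounded by an absolute constant.

In both cases Lemma 3.4 gives a random $\kappa$-smooth function $g$, and $TS/4\ge c\,n\min\{n,1+\kappa^{1/3}\}$ for a suitable $c$. Define

$$
f(x)=\frac{\gamma^2}{\alpha}\,g\Big(\frac{x-z}{\gamma}\Big),
$$

where the nonrandom number $\gamma>0$ satisfies $\gamma\max\{4,2/\mu\}\|\nabla g(0)\|\le r$ for all the finitely many $g$. Then $f$ is strongly convex and belongs to $\mathcal C_L$.

Let $x$ be acceptable, and put $u=(x-z)/\gamma$. By (3), $\langle\nabla g(u),u\rangle\le0$. Strong convexity gives $\|u\|\le2\|\nabla g(0)\|/\mu$, so $\|x-z\|\le r$. Assumption 2.1 and (3) now show that $u$ is balanced for $g$.

Lemma 3.4 bounds the probability of success for each fixed choice of the random bits of the method. Averaging over these bits shows that the same bound holds for at least one member of the finite family. □

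## 4. A method of matching complexity

We return to an arbitrary matrix $A$. If $\ker A=\{0\}$, then $x=z$ is acceptable together with any $y$ satisfying $A'y=\nabla f(z)$. So assume $\ker A\ne\{0\}$.

Take a matrix $B$ whose columns form a basis of $\ker A$. Choose a set $I$ of rows for which the square submatrix $B_I$ has the largest absolute determinant, and put $Z=BB_I^{-1}$. By Cramer's rule, all entries of $Z$ lie in $[-1,1]$. Hence, for $v\in\mathbb R^I$,

$$
(Zv)_I=v,\qquad\|v\|\le\|Zv\|\le n\|v\|.
$$

Define

$$
F(u)=2\alpha f(z+u)+\tfrac12\|u\|^2,\qquad\Psi(v)=F(Zv),\qquad\nu=1+2\kappa,\qquad Q=4\nu n^2.
$$

Both functions are $1$-strongly convex. The function $F$ is $\nu$-smooth, and $\Psi$ is $Q$-smooth.

**Lemma 4.1.** *Let $f\in\mathcal C_L$. If $\Psi(v)\le\Psi(0)$ and $|\nabla_i\Psi(v)|\le|v_i|$ for all $i\in I$, then $x=z+Zv$ is acceptable with a multiplier $y$ that can be computed from $\nabla f(x)$.*

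*Proof.* Let $u=Zv$. From $F(u)\le F(0)$ and the convexity of $f$ we get $\|u\|\le4\alpha\|\nabla f(z)\|\le r$. In particular $x>0$.

Let $\tilde e\in\mathbb R^n$ be $\nabla\Psi(v)$ padded with zeros. Then $Z'(\nabla F(u)-\tilde e)=0$, so $\nabla F(u)-\tilde e=2\alpha A'y$ for some $y$. Thus

$$
\alpha\big(\nabla f(x)-A'y\big)=(\tilde e-u)/2 .
$$

Since $|\tilde e_i|\le|u_i|$, the $i$-th component equals $-t_iu_i$ for some $t_i\in[0,1]$. Assumption 2.1 gives (3). □

### 4.1. Subproblems with nearly sparse solutions

For a nonempty compact convex set $K\subset\mathbb R^n$, let $h_K$ be its support function. With $\xi$ a standard Gaussian vector, the *Gaussian width* and the *Steiner point* of $K$ are

$$
\omega(K)=\mathbb E\,h_K(\xi),\qquad s(K)=\mathbb E\,[\xi\,h_K(\xi)].
$$

The width is nonnegative, monotone and translation invariant. Gaussian integration by parts gives $s(K)=\mathbb E\,\nabla h_K(\xi)\in K$. The next estimate is a variant of [4, Lemma 3.2].

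**Lemma 4.2.** *Let $\widetilde K\subseteq K$ be nonempty compact convex sets of diameter at most $D$, and let $T\ge1$. Then*

$$
\|s(K)-s(\widetilde K)\|\le2\sqrt{\log(2nT)}\,\big(\omega(K)-\omega(\widetilde K)\big)+D/T.
$$

*Proof.* The variable $X=h_K(\xi)-h_{\widetilde K}(\xi)$ satisfies $0\le X\le D\|\xi\|$. For a unit vector $a$ and $t>0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[\langle a,\xi\rangle X]\le t\,\mathbb EX+D\,\mathbb E\big[\|\xi\|^2\mathbf 1_{\langle a,\xi\rangle>t}\big]\le t\,\mathbb EX+2nD\,e^{-t^2/4}.
$$

Take $t=2\sqrt{\log(2nT)}$. □

For $R\subseteq I$ and $w\in\mathbb R^I$ with $w_R=0$, write

$$
W=\{v\mid v_{I\setminus R}=w_{I\setminus R}\},\qquad p=\operatorname*{argmin}_W\Psi,\qquad\rho=\|\nabla_R\Psi(w)\|. \tag{8}
$$

Let $W_k$ be the set of $v\in W$ such that $v_R$ has at most $k$ nonzero entries. The following lemma adapts the Steiner point method of [7–9], a form of the accelerated level method [6], to these sets.

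**Lemma 4.3.** *Let $1\le k\le2n$ and $0<\zeta\le\rho^2/2$. There is a deterministic procedure that makes*

$$
O\big((\nu k)^{1/3}\log Q\,\log(\rho^2/\zeta)\big)
$$

*first-order calls and returns a point $v\in W$. If some $q\in W_k$ satisfies $\Psi(q)-\Psi(p)\le\zeta$, then $\Psi(v)-\Psi(p)\le2\zeta$.*

*Proof.* The procedure runs in phases. Its definition and its cost do not depend on the existence of $q$. When $q$ exists, it maintains

$$
\Psi(v)-\Psi(q)\le\Delta. \tag{9}
$$

Initially $v=w$ and $\Delta=\rho^2$. Each phase multiplies $\Delta$ by $3/4$, and we stop when $\Delta\le\zeta$. It suffices to carry out a phase with $O((\nu k)^{1/3}\log Q)$ calls.

Let $\Delta>\zeta$, and define

$$
K_0=\operatorname{conv}\{u\in ZW_k\mid\|u-Zv\|\le4\sqrt\Delta\},\qquad\ell=\Psi(v)-\Delta/2,\qquad u^0=Zv.
$$

If $q$ exists, the strong convexity of $F$ gives $\|Zv-Zp\|\le2\sqrt\Delta$ and $\|Zq-Zp\|\le\sqrt{2\Delta}$. Hence $Zq\in K_0$.

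Let $T\ge4$ be an integer, specified below, and put $\theta=4/T$. For $t=1,\dots,T$, set

$$
a^t=(1-\theta)u^{t-1}+\theta s(K_{t-1}),\qquad
K_t=\{u\in K_{t-1}\mid F(a^t)+\langle\nabla F(a^t),u-a^t\rangle\le\ell\}.
$$

Let $u^t$ be whichever of $u^{t-1}$ and $(1-\theta)u^{t-1}+\theta s(K_t)$ has the smaller value of $F$.

If some $K_t$, including $K_0$, is empty, end the phase at once and keep $v$. When $q$ exists, a cut has then removed $Zq$. Thus $\Psi(q)>\ell$, and (9) holds with $\Delta/2$.

Suppose now that all $K_t$ are nonempty. Subtract one of the points generating $K_0$ from all of them. The differences have norm at most $8\sqrt\Delta$, and they lie in a union of at most $n^{2k}$ subspaces of dimension at most $2k$. By Gaussian concentration for the norms of the projections onto these subspaces,

$$
\omega(K_0)\le8\sqrt\Delta\,\big(\sqrt{2k}+\sqrt{4k\log n}\big).
$$

For at least $T/2$ indices $t$, the width drops by at most $2\omega(K_0)/T$. For these indices, Lemma 4.2 gives

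$$
\|s(K_t)-s(K_{t-1})\|\le\sigma:=C_1\sqrt{\Delta k}\,\log(nT)/T,
$$

where $C_1$ is absolute. We can choose $T=O((\nu k)^{1/3}\log Q)$ so that $T^3\ge16C_1^2\nu k\log^2(nT)$. This inequality says $4\nu\theta\sigma^2\le\Delta$. For the same indices, smoothness at $a^t$, convexity, and $s(K_t)\in K_t$ imply

$$
F(u^t)\le(1-\theta)F(u^{t-1})+\theta\ell+\frac{\nu\theta^2\sigma^2}2
\le F(u^{t-1})-\theta\big(F(u^{t-1})-\ell\big)+\frac{\theta\Delta}8 .
$$

The values $F(u^t)$ do not increase. If $F(u^T)>\ell+\Delta/4$, each of these steps would decrease $F$ by at least $\theta\Delta/8=\Delta/(2T)$. The total decrease would be at least $\Delta/4$, which is impossible because $F(u^0)=\ell+\Delta/2$.

Hence $F(u^T)\le\Psi(v)-\Delta/4$. Replacing $v$ by $u^T_I$ gives (9) with $3\Delta/4$. □

### 4.2. Fixing the large coordinates

We now fix coordinates once their size is safely known, an idea familiar from the work of Tardos [17]. The accuracy of a round is chosen so that an expensive round fixes many coordinates.

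**Coordinate Fixing Method (CFM)**

1. **Initialization:** *Let $R=I$ and $v=0$.*
2. **Round:**

   (a) *Obtain $w$ from $v$ by setting the coordinates in $R$ to zero, and define $W$ and $\rho$ by (8). If $R=\emptyset$ or $\rho=0$, return $w$.*

   (b) *For $l=0,1,\dots$, put $\eta_l=\rho\,Q^{-4(l+1)}$ and apply Lemma 4.3 with $k=2^l$ and $\zeta=\eta_l^2/(4Q)$. Stop at the first $l$ whose output $\hat v$ satisfies $\|\nabla_R\Psi(\hat v)\|\le\eta_l$.*

   (c) *If $\Psi(\hat v)<\Psi(v)$, replace $v$ by $\hat v$. Remove from $R$ every $i$ with $|v_i|\ge Q\eta_l$, and start a new round.*

**Lemma 4.4.** *Step (b) stops at some $l$ with $2^l<2n$. Step (c) then removes at least $\max\{1,2^{l-1}\}$ indices.*

*Proof.* Suppose that at most $2^l$ indices $i\in R$ satisfy $|p_i|\ge2Q\eta_{l+1}$. Setting the other entries of $p_R$ to zero gives $q\in W_{2^l}$ with

$$
\Psi(q)-\Psi(p)\le\frac Q2\,n\,(2\eta_lQ^{-3})^2\le\frac{\eta_l^2}{4Q}.
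$$

By Lemma 4.3,

$$
\|\nabla_R\Psi(\hat v)\|^2\le2Q\big(\Psi(\hat v)-\Psi(p)\big)\le\eta_l^2,
$$

so trial $l$ succeeds. In particular, it succeeds when $2^l\ge n$.

Let $l$ be the first successful trial. By strong convexity, the updated point in step (c) satisfies

$$
\Psi(v)-\Psi(p)\le\eta_l^2/2,\qquad\|v-p\|\le\eta_l. \tag{10}
$$

Thus every $i\in R$ with $|p_i|\ge2Q\eta_l$ is removed. If $l\ge1$, there are more than $2^{l-1}$ such indices, because trial $l-1$ failed. If $l=0$, then $\|p_R\|=\|p-w\|\ge\rho/Q$, so some $i\in R$ has $|p_i|\ge\rho/(Q\sqrt n)\ge2Q\eta_0$. □

**Theorem 4.5.** *Let $A$ be arbitrary, let $z>0$ be feasible, and let Assumption 2.1 hold. There is a deterministic method that finds an acceptable pair for every $f\in\mathcal C_L$ with*

$$
O\big(n\min\{n,\;1+\kappa^{1/3}\}\log^2(n+\kappa)\big)
$$

*first-order oracle calls.*

*Proof.* By Lemma 4.4, the CFM terminates. Let $v^*$ be its output. The affine spaces $W$ are nested, the values $\Psi(v)$ never increase, and $v^*$ minimizes $\Psi$ on the last space. In particular $\Psi(v^*)\le\Psi(0)$.

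Consider a round in which the index $i$ was removed. The point $v^*$ belongs to the space $W$ of that round and satisfies the first inequality in (10). Therefore

$$
|\nabla_i\Psi(v^*)|\le\sqrt Q\,\eta_l\le|v_i^*|.
$$

For an index that was never removed, $\nabla_i\Psi(v^*)=0$. Lemma 4.1 now gives an acceptable pair.

A round that stops at trial $l$ costs

$$
O\Big(\sum_{i=0}^l(\nu2^i)^{1/3}(i+1)\log^2Q\Big)=O\big(2^l\nu^{1/3}\log^2Q\big)
$$

calls. By Lemma 4.4, the numbers $2^l$ sum to at most $2n$ over all rounds. The total is $O(n\nu^{1/3}\log^2Q)$, which proves the theorem when $\nu\le n^3$.

If $\nu>n^3$, we use the center of gravity method in step (b). On a convex body of dimension at most $n$, its error after $N$ calls is at most $(1-1/e)^{N/n}$ times the oscillation of the objective [3, Theorem 2.1]. Apply it to the ball of radius $\rho$ about $w$ in $W$. This ball contains $p$, and the oscillation of $\Psi$ on it is at most $2Q\rho^2$. After $O(n\log Q)$ calls the error is at most $\eta_0^2/(2Q)$, so the test in step (b) holds with $l=0$. As before, the round removes at least one index and the final output is acceptable. The total is $O(n^2\log Q)$. □

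## 5. Two weaker criteria

The cost in Theorem 3.5 arises because (2) is both componentwise and purely relative. For short steps, giving up either feature removes the dependence on the dimension.

**Proposition 5.1.** *Under the hypotheses of Theorem 4.5, let $f\in\mathcal C_L$. A pair $(x,y)$ with $x>0$ and $Ax=b$ can be found that satisfies:*

*(i) $|e_i|\le\frac1\alpha|d_i'(x_i,z_i)|+\beta$ for all $i$, for any given $\beta>0$, with $O\big(\sqrt\nu\log(2+\nu\|\nabla f(z)\|/\beta)\big)$ first-order calls; or*

*(ii) $\|e\|^2\le\frac1{\alpha^2}\sum_id_i'(x_i,z_i)^2$, with $O\big(\sqrt\nu\log(2\nu)\big)$ first-order calls.*

*Proof.* Let $G(u)$ be the projection of $\nabla F(u)$ onto $\ker A$. Run Nesterov's accelerated method for $F$ on $\ker A$, starting at $0$. In $N$ iterations it reduces the optimality gap by a factor $O(e^{-N/\sqrt\nu})$ [11, Section 2.2]. The better of its output and $0$ is therefore a point $u$ with

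$$
F(u)\le F(0),\qquad\|G(u)\|=O\big(\sqrt\nu\,e^{-N/(2\sqrt\nu)}\big)\|G(0)\|.
$$

As in Lemma 4.1, $\|u\|\le r$. Put $x=z+u$ and choose $y$ with $\nabla F(u)-G(u)=2\alpha A'y$. Writing $d_i'$ for $d_i'(x_i,z_i)$, we have

$$
\alpha e_i=d_i'-\tfrac12u_i+\tfrac12G(u)_i,\qquad|d_i'-\tfrac12u_i|\le\tfrac34|d_i'|.
$$

So (i) holds once $\|G(u)\|\le2\alpha\beta$, and the count follows from $\|G(0)\|\le2\alpha\|\nabla f(z)\|$.

Similarly, (ii) holds once $\|G(u)\|\le\|u\|/4$. The minimizer of $F$ on $\ker A$ has norm at least $\|G(0)\|/\nu$ and lies within $\|G(u)\|$ of $u$. Hence it suffices that $\|G(u)\|\le\|G(0)\|/(5\nu)$. □

Criterion (i) is the general test [15, (7)]. In the worst case, then, the absolute tolerance omitted from the primal-dual method of [15] has a definite advantage: the number of calls depends logarithmically on $1/\beta$ and not on $n$.

Our bounds count evaluations of the objective and no other work. Thus the CFM is not offered as a practical solver, and Theorem 3.5 says nothing about Linear Programming, where one call reveals the objective. It remains to close the logarithmic gap between Theorems 3.5 and 4.5, and to decide whether the upper bound persists for steps that approach the boundary.
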